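# Frozen orbitals and the Thouless time in Floquet systems of finite local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ensemble-averaged spectral form factor of the random phase model with sites of finite dimension $q$. For $q\to\infty$ the Thouless time $t_{\rm Th}$ is at most logarithmic in the linear size $L$. We show that histories in which a site never leaves one orbital contribute with an exact positive weight that falls only as a power of time. At every coupling strength, this makes $t_{\rm Th}$ exponentially large in $\ell$ for at least one of the open $q=2$ chains of lengths $\ell$ and $2\ell+1$, and, for every $q$, for a junction of $q+1$ chains of length $\ell$. We then let a subset of the sites have infinite dimension. For an open chain in which these separate equal blocks of $o(\ln L)$ finite sites, we prove $t_{\rm Th}\geq L^{1/(q-2)}$ for $q\geq3$ and large $L$, and $t_{\rm Th}=L^{1/(q-2)+o(1)}$ for $q\geq5$. In spatial dimension $d>1$, any positive density of isolated $q$-state sites in a connected background of infinite-dimensional ones gives $t_{\rm Th}\asymp L^{d/(q-1)}$. For the uniform chain with $q\geq3$, our power-law bound is conditional on random matrix statistics in typical samples.

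---

Random matrix theory (RMT) describes the spectrum of a chaotic quantum system only on sufficiently fine scales. In a spatially extended system the corresponding time, the Thouless time $t_{\rm Th}$, is the time needed for the system to behave as a single unit. In a disordered conductor it is set by diffusion. A many-body Floquet system without conserved densities has no such slow mode, and one would like to know what takes its place.

Chan, De Luca and Chalker [1] answered this question for the random phase model in the limit of infinite local dimension $q$. They mapped the spectral form factor to the partition function of a Potts model. At coupling $\varepsilon$ this gives $t_{\rm Th}\simeq(\ln L)/\varepsilon$ in one dimension, and an ordering transition at a size-independent time in higher dimensions. They also argued that at finite $q$ rare weak bonds restrict the length $\xi(t)$ of an effectively coupled segment to $\xi(t)\lesssim t^{(q-1)^2/2}$. Their simulations at $q=3$ suggested slower growth, and they raised the possibility of a more effective source of weak links.

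Our aim is to establish such a mechanism rigorously, and so to limit how far the large-$q$ results can be extended. The mechanism involves a single orbital of a single site. If the site stays in that orbital, its neighbours feel only static fields and cannot communicate through it. We give consequences both for the original model and for a family of models in which matching upper bounds can be proved.

The model is defined on a finite graph $G$, with Floquet operator $W=W_2W_1$. The factor $W_1=\bigotimes_nU_n$ consists of independent Haar unitaries of size $q\geq2$. The factor $W_2$ is diagonal in the basis of site orbitals $a_n=1,\dots,q$, with phase $\sum_{\langle nn'\rangle}\varphi^{nn'}_{a_na_{n'}}$. The $\varphi$'s are independent centred Gaussians of variance $\varepsilon\in(0,\infty]$, where $\varepsilon=\infty$ means uniform phases. The form factor is

$$K_G(t)=\langle|f_G|^2\rangle,\qquad f_G={\rm Tr}\,W^t. \tag{1}$$

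A subscript $\ell$ or $L$ denotes an open chain of that length, and $K_0=1$.

RMT gives $K(t)=t$ for $t$ between one and the Hilbert space dimension. We define $t_{\rm Th}$ as the last time in this range at which $|K(t)/t-1|>1/5$, or zero if there is none. With this definition the Potts mapping gives a Thouless time at most logarithmic in the number of sites, on every connected graph. Following [1], we define $\xi(t)$ for a chain as the large-$L$ limit of $L\ln t/\ln K(t)$.

The trace $f_G$ is a sum over closed histories of the orbitals. Call a site *frozen* in a history if its orbital is the same at all $t$ steps. Let $K^\circ_G(t)\geq0$ be the mean squared modulus of the sum over histories with no frozen site, and put

$$z(t)=\frac{q!}{(t+1)(t+2)\cdots(t+q-1)}\geq t^{1-q}. \tag{2}$$

Our starting point is an identity valid for all $G$, $q$, $\varepsilon$ and $t\geq1$:

$$K_G(t)=\sum_S z^{|S|}K^\circ_{G-S}(t). \tag{3}$$

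Here $S$ runs over sets of sites, and $G-S$ is the graph with those sites removed. Keeping the terms in which $S$ contains a given site $n$, we obtain

$$K_G(t)\geq z\,K_{G-n}(t). \tag{4}$$

Freezing a site thus costs $z\simeq q!\,t^{1-q}$. Each additional chaotic piece that it cuts off supplies a factor $t$. The competition between these factors leads to all of our results.

**Theorem 1 (uniform local dimension).** *The following hold for every $\varepsilon$.*

*(a) Let $q=2$. For $t\geq16$, the numbers $K_\ell(t)$ and $K_{2\ell+1}(t)$ cannot both lie within $t/5$ of $t$. Hence*
$$\max\{t_{\rm Th}(\ell),\,t_{\rm Th}(2\ell+1)\}\geq2^\ell\qquad(\ell\geq4).$$
*Moreover, $0<\xi(t)\leq4\ln^2t$ for infinitely many $t$.*

*(b) For any $q\geq2$, attach $q+1$ chains of length $\ell$, each by one end, to a central site. Then $t_{\rm Th}\geq\lfloor q^{\ell/q}/16\rfloor$.*

*(c) Let $q\geq3$, and let $t,L\to\infty$ with $q!\,Lt^{2-q}\to x\in(0,\infty)$. Assume that $|f_\ell|^2/t$ converges in distribution to a unit exponential variable, as in RMT, whenever $\ell\leq L$ and $\ell/L$ has a positive limit. Then $\liminf K_L(t)/t\geq e^x$.*

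At $q=\infty$, by contrast, the junction in (b) has exactly the form factor of a chain with the same number of sites. Part (c) says that if typical samples have reached RMT at a time of order $L^{1/(q-2)}$, then the average has not.

To remove the hypothesis in (c) and test the exponent, we give some sites dimension $Q$ and send $Q\to\infty$ at fixed $t$ and $L$, as is done for all sites in [1]. We call these sites *large*. In one dimension their density may tend to zero. The remaining sites and bonds keep their original distribution, including its weak bonds.

**Theorem 2 (one dimension).** *Fix $q\geq3$ and $\varepsilon$. Take an open chain of $M+1$ large sites, separated by blocks of $m\geq1$ sites of dimension $q$, so that $L=M(m+1)+1$. Put $\beta_*=q-1$ if $q\geq5$ or $m=1$. Otherwise put $\beta_*=5/2$ for $q=4$ and $\beta_*=25/24$ for $q=3$.*

*Then $K(t)=t\,\Lambda_m(t)^M$, where for $t\to\infty$ and $m=o(\ln t)$*
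$$(1-o(1))\,m\,q!\,t^{2-q}\;\leq\;\Lambda_m(t)-1\;\leq\;t^{1-\beta_*+o(1)}. \tag{5}$$
*If $m=o(\ln L)$, then for large $L$*
$$L^{1/(q-2)}\;\leq\;t_{\rm Th}\;\leq\;L^{1/(\beta_*-1)+o(1)}. \tag{6}$$
*In particular, $t_{\rm Th}=L^{1/(q-2)+o(1)}$ if $q\geq5$ or $m=1$.*

For each fixed $m$, Eq. (5) gives $\xi(t)=O(t^{q-2}\ln t)$, with an exponent linear in $q$ in place of the quadratic one in [1]. For $q\geq5$ it also shows that no mechanism acting within a block of fixed length can lower this exponent. The lower bound per finite site is independent of $m$ and agrees with Theorem 1(c).

**Theorem 3 (higher dimensions).** *Fix $d\geq2$, $q\geq2$, $\varepsilon$ and $\rho>0$. On the periodic hypercubic lattice of side $L$, let $n_q\geq\rho L^d$ pairwise non-adjacent sites have dimension $q$. Let the other sites be large and form a connected graph. Whenever $L^dte^{-\varepsilon t}\leq1$,*
$$K(t)=t\,\lambda(t)^{n_q}\,[1+O(L^dte^{-\varepsilon t})]. \tag{7}$$
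*There are constants $c,C>0$ such that $|\lambda(t)-1|\leq Ct^{1-q}$ for all $t$, and $\lambda(t)-1\geq ct^{1-q}$ for large even $t$. Consequently $t_{\rm Th}$ lies between two positive multiples of $L^{d/(q-1)}$ for large $L$.*

We now derive Eq. (3) and its most direct consequences. The remaining proofs are given in full in the Supplementary Material.

Replace each $U_n$ by $e^{i\theta_n}U_n$, where $\theta_n$ is a diagonal matrix of independent uniform phases. This preserves the ensemble. It multiplies the amplitude of a history by $\exp(i\sum_{n,a}\nu_{n,a}\theta_{n,a})$, where $\nu_{n,a}$ counts the steps that site $n$ spends in orbital $a$. Histories with different occupation numbers therefore do not interfere in the average. Since $n$ is frozen in $a$ exactly when $\nu_{n,a}=t$, the contributions with a given frozen set $S$ and given frozen orbitals are mutually orthogonal.

In such a contribution, each frozen site supplies $[U_n]_{aa}^t$, and bonds within $S$ supply a phase. A bond from $S$ to an unfrozen site $n'$ multiplies $U_{n'}$ by a diagonal unitary that is independent of time and of $U_{n'}$. Haar invariance absorbs this factor, leaving the ensemble on $G-S$. Finally, $|U_{aa}|^2$ has density $(q-1)(1-u)^{q-2}$ on $[0,1]$, so $\sum_a\langle|U_{aa}|^{2t}\rangle=z$. This proves (3).

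For $q=2$, Eq. (4) gives $K_{2\ell+1}\geq2K_\ell^2/(t+1)$. If $K_\ell\geq4t/5$ and $t\geq16$, the right side exceeds $6t/5$. This proves the first assertion of Theorem 1(a), and the choice $t=2^\ell$ gives the second.

For the junction we need a lower bound on the form factor of one arm. Positivity of the Fejér kernel gives, for any $N\times N$ unitary and any integer $T\geq1$,

$$\sum_{|t|<T}\Big(1-\frac{|t|}{T}\Big)|{\rm Tr}\,W^t|^2\geq NT. \tag{8}$$

Take $N=q^\ell$ and $T=4t_0N$, with $t_0\geq1$ an integer. Times $|t|<t_0$ contribute at most $NT/2$, and the weights sum to $T$. Hence

$$K_\ell(t)\geq N/2\quad\text{for some } t\in[t_0,4t_0N]. \tag{9}$$

At this time, freezing the central site gives $K(t)/t\geq t^{-q}(N/2)^{q+1}\geq N/[2(8t_0)^q]$. For $t_0=\lfloor N^{1/q}/16\rfloor\geq1$ this is at least two, and $t$ is below the Hilbert space dimension. Theorem 1(b) follows.

Theorems 2 and 3 require more, because a deficit in the unfrozen contribution could cancel the frozen one. Large sites act on their neighbours as dephasing noise. We show that dephasing at one end relaxes a whole block, at a rate bounded below by a product of single-site quantities. The probability that a block has not relaxed by time $t$ is then at most $t^{-\beta_*+o(1)}$. By positivity, this probability also bounds the deficit. Since $\beta_*>q-2$, the deficit is negligible beside the gain $tz$. For $d>1$ the gain has no factor $t$, and we fix the sign of the correction by showing that the dominant slow mode has a real eigenvalue.

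These arguments draw on several earlier ideas. The pairing of histories at large sites is that of [1,2], and rare weak links were studied for entanglement growth in [3]. The correction in Theorem 3 comes from a subleading eigenvalue of a relaxation operator. It is thus of the type found by Kos, Ljubotina and Prosen [4], and earlier for unistochastic matrices [5]. Here the disorder average makes its decay a power law. Our relaxation estimate is a quantitative version of the site-by-site propagation used by Burgarth and Giovannetti [6].

Exact form factors at finite $q$ are known for dual-unitary circuits [7] and for strongly localised circuits [8]. For generic circuits, Garratt and Chalker [9] gave numerical evidence for the Potts picture and obtained a logarithmic Thouless time under additional assumptions. The picture has recently been derived semiclassically [10]. We know of no earlier proof of the bounds above. Equation (4) also extends to moments. Reference [11] proposes that in a chaotic phase the growth rate of $\langle|f_L|^{2\alpha}\rangle$ with $L$ vanishes at late times for all $\alpha$. In the present model that property fails for $\alpha>q-1$ at every coupling (Sec. I).

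Several questions remain. We have not proved an unconditional power law for the uniform chain with $q\geq3$, because we cannot exclude a deficit in $K^\circ$ without the large sites. For $q=3,4$ and $m>1$, the exponents in (6) do not match. At $q=3$ a nearly frozen orbital is as likely, in order of magnitude, as a weak bond of [1], so the two may act together. Finally, Theorem 1(a) is consistent with the conjecture of [1] that the $q=2$ chain is always localised, but it does not prove localisation.

---

# Supplementary Material

This supplement contains:

- The remaining proofs for uniform chains (Sec. I).
- The limit $Q\to\infty$ and the estimates on relaxation in a block (Secs. II–IV).
- The proofs of Theorems 2 and 3 (Secs. V and VI).

Matrices carry the Hilbert–Schmidt norm, and linear maps on matrices carry the induced operator norm. Constants may depend on $q$, $\varepsilon$, $d$ and fixed exponents, but not on $m$, $t$ or $L$.

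## I. Uniform chains

*Fixed times.* We first show that $K_\ell(t)=o(q^{2\ell})$ for each fixed $t\geq1$. Let $\tau$ be the normalised trace and $V=W^t$. Choose sites spaced $2t+2$ apart and at distance more than $t$ from the ends. Let $R=\prod_nR_n$ be a product of independent Haar unitaries on these sites.

Averaging $RVR^\dagger$ over $R$ is an orthogonal projection that fixes the identity. Therefore

$$|\tau(V)|^2\leq\mathbb E_R\,\tau(V^\dagger RVR^\dagger)=\prod_n\mathbb E_{R_n}\tau(V^\dagger R_nVR_n^\dagger).$$

The factorisation holds because $V^\dagger R_nV$ involves only sites and gates within distance $t$ of $n$. The factors are independent, identically distributed, continuous in the gates, and lie in $[0,1]$. When the nearby phases vanish, a factor equals $|\tau(U_n^t)|^2$. Since the phases have full support, its mean is less than one, which proves the claim.

*Completion of Theorem 1(a).* By (4), the sequence $c_{\ell+1}=zK_\ell$ satisfies $c_{i+j}\geq c_ic_j$. Fekete's lemma gives

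$$\mu(t):=\lim_{L\to\infty}\frac{\ln K_L(t)}{L}=\sup_{\ell\geq0}\frac{\ln[zK_\ell(t)]}{\ell+1}. \tag{S1}$$

Let $q=2$, and suppose that $\mu(t)\leq1/(4\ln t)$ for all $t\geq t_0$, where we may take $t_0\geq e^{10}$. For these times,

$$K_\ell(t)\leq\tfrac12(t+1)\exp[(\ell+1)/(4\ln t)]. \tag{S2}$$

With $N=2^\ell$ and $T=2N$, Eq. (8) requires

$$\sum_{t=1}^{2N}\Big(1-\frac{t}{2N}\Big)K_\ell(t)\geq\frac{N^2}{2}.$$

As $\ell\to\infty$, times $t<t_0$ contribute $o(N^2)$ by the preceding paragraph. For $t_0\leq t\leq N^{0.95}$, the exponential in (S2) is at most $(2N)^{0.05}$, so these times contribute $O(N^{1.95})$. For larger $t$ the exponential is eventually below $1.47$, and the contribution is at most $(1.47/3+o(1))N^2$. The total is less than $N^2/2$, a contradiction. Thus $\mu(t)>1/(4\ln t)$ infinitely often, and $\xi(t)=\ln t/\mu(t)$ obeys the stated bound. ∎

*Proof of Theorem 1(c).* It suffices to consider subsequences on which $K_L=O(t)$. The hypothesis and Fatou's lemma give $K_\ell\geq(1-o(1))t$ whenever $\ell/L$ has a positive limit. Suppose that $\ell=L$, or that $\ell/L$ has a limit in $(0,1)$. Then $K_\ell$ is polynomially bounded in $t$, in the second case because $K_\ell\leq K_L/(zK_{L-\ell-1})$.

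Let $\mathcal G$ be the event that $|[U_n]_{aa}|^2\leq1-(\ln^2t)/t$ for all $n$ and $a$. Its complement has probability at most $Lq(\ln^2t/t)^{q-1}\to0$. The event is invariant under diagonal phase rotations, so different frozen sets remain orthogonal on it. Using (4), we get

$$\langle1_{\mathcal G}|f_\ell|^2\rangle\leq K_\ell^\circ+qe^{-\ln^2t}\sum_{n=1}^\ell K_{n-1}K_{\ell-n}\leq K_\ell^\circ+q\ell e^{-\ln^2t}K_\ell/z.$$

The last term tends to zero, so Fatou's lemma gives $K_\ell^\circ\geq(1-o(1))t$.

A term of (3) with $|S|=k$ is $z^k$ times a product of $k+1$ factors $K^\circ$. Rescale the positions in $S$ by $L$, and apply Fatou's lemma on the resulting simplex, whose volume is $1/k!$. Since $Ltz\to x$, these terms contribute at least $x^k/k!$ to $\liminf K_L/t$. Summing on $k$ gives $e^x$. ∎

*Moments.* Let $\alpha>q-1$. The amplitude with site $n$ frozen in orbital 1 is a Fourier coefficient of $f_G$ in $\theta_{n,1}$. Jensen's inequality therefore gives

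$$\langle|f_G|^{2\alpha}\rangle\geq\langle|U_{11}|^{2\alpha t}\rangle\langle|f_{G-n}|^{2\alpha}\rangle\geq ct^{1-q}\langle|f_{G-n}|^{2\alpha}\rangle.$$

Argue as for (S1), and use (9) with $t_0=\ell$. At some $t\in[\ell,4\ell q^\ell]$, the growth rate per site of this moment is at least $(\ell+1)^{-1}\ln[ct^{1-q}(q^\ell/2)^\alpha]$. Its upper limit in $t$ is therefore at least $(\alpha-q+1)\ln q>0$. Freezing one more site extends the bound to rings.

## II. The limit of large sites

A *block* is a connected component of the $q$-state sites. For each bond from a block to a large site, introduce a noise sequence $\zeta=(\zeta_1,\dots,\zeta_t)$. Each $\zeta_r$ is a diagonal $q\times q$ matrix of independent phases distributed like $\varphi$, acting on the block's end of the bond. Let $F$ be the trace of $t$ steps of the block's own Floquet operator, with the factors $e^{i\zeta_r}$ inserted at step $r$.

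As $Q\to\infty$, the form factor tends to a sum over shifts $s_n\in\mathbb Z_t$ on the large sites, with the following weights. A bond between large sites has weight one if its shifts agree and $e^{-\varepsilon t}$ otherwise. A block has weight $\langle F\overline{F'}\rangle$, where $F'$ is obtained from $F$ by cyclically shifting each noise sequence by the $s_n$ of its large site.

The proof follows [1]. The Weingarten formula [12] states, for $Q\geq t$, that

$$\Big\langle\prod_{r=1}^tU_{i_rj_r}\overline{U_{i'_rj'_r}}\Big\rangle=\sum_{\sigma,\pi\in S_t}{\rm Wg}(\sigma^{-1}\pi)\prod_r\delta_{i_r,i'_{\sigma(r)}}\delta_{j_r,j'_{\pi(r)}},$$

with ${\rm Wg}(\sigma^{-1}\pi)=Q^{-t}[\delta_{\sigma\pi}+O(1/Q)]$ at fixed $t$. For given $\sigma$ and $\pi$, the forward history of a large site determines the backward one, so there are at most $Q^t$ terms. All other factors are bounded independently of $Q$. Only terms with $\sigma=\pi$ and with $t$ distinct orbitals survive. For these, the delta functions force $\pi(r+1)=\pi(r)+1$, so $\pi$ is a shift.

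Distinct orbitals select independent rows of $\varphi$, which form the noise sequence. On a bond between large sites, the phases cancel if the shifts agree. Otherwise there are $2t$ independent phases, giving $e^{-\varepsilon t}$.

For the chain of Theorem 2, let $\zeta$ and $\zeta'$ be the left and right noise of a block, and let $\mathsf S$ be the cyclic shift. At fixed block disorder define

$$w(s)=\mathbb E_{\zeta,\zeta'}\big[F(\zeta,\zeta')\,\overline{F(\zeta,\mathsf S^s\zeta')}\big].$$

Since $F$ is invariant under a simultaneous shift of both sequences,

$$K(t)=t\Lambda_m^M,\qquad\Lambda_m=\sum_{s\in\mathbb Z_t}\langle w(s)\rangle. \tag{S3}$$

Each noise matrix appears once in $F$ and once in $\overline{F'}$. Hence only the average $\mathbb E\,e^{i(\zeta_{r,b}-\zeta_{r,b'})}=e^{-\varepsilon}$, for $b\neq b'$, matters. We may therefore replace $e^{i\zeta'_r}$ by $\Omega^{j_r}$, where $\Omega={\rm diag}(e^{2\pi ib/q})$. The $j_r$ are independent. Each is set to zero with probability $e^{-\varepsilon}$ and is otherwise uniform on $\mathbb Z_q$.

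## III. Relaxation in a block

Number the sites of a block $1,\dots,m$. For $n\geq2$, write $\varphi_{ab}$ for the phases on the bond $(n-1,n)$ and put

$$g^{(n)}_{bb'}=1-\Big|\frac1q\sum_ae^{i(\varphi_{ab}-\varphi_{ab'})}\Big|^2.$$

For $n=1$ put $g^{(1)}_{bb'}=(1-e^{-2\varepsilon})(1-\delta_{bb'})$. For an operator $X$ on the block define

$$\mathcal E_n(X)=\sum_{\mathbf b,\mathbf b'}g^{(n)}_{b_nb'_n}|X_{\mathbf b\mathbf b'}|^2.$$

We use the same notation for matrices on site $n$ alone. The seminorm $\mathcal E_n^{1/2}$ is bounded by the norm, and is invariant under unitary conjugation on the other sites.

Fixing the orbitals of the neighbours of $n$ in the block, and also $j_r$ if $n=m$, leaves a diagonal unitary acting on site $n$. Let $\mathcal F_n$ be the set of these unitaries. It has at most $q^2$ members and does not depend on the Haar gates. Let $\gamma_n$ be the largest number in $[0,1]$ such that

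$$\mathcal E_n(U_n^\dagger yU_n)+\mathcal E_n(y)+\mathcal E_n(U_nDyD'^\dagger U_n^\dagger)\geq\gamma_n\|y-\tau(y)\mathbb 1\|^2 \tag{S4}$$

for all $q\times q$ matrices $y$ and all $D,D'\in\mathcal F_n$. Set $\Gamma=\prod_n\gamma_n$.

**Lemma 1.** *There is a constant $A$ such that, for all $m$, $t$ and $s$,*
$$|w(s)-\delta_{s,0}|\leq A^m\exp(-t\Gamma/A^m).$$
*The same bound holds for $\big|\mathbb E_\zeta|F|^2-1\big|$ when the right noise is absent.*

*Proof.* We may assume $\Gamma>0$. Let $\mathcal D$ multiply matrix elements that are off-diagonal at site 1 by $e^{-\varepsilon}$. Averaging the left noise gives $w(s)=\mathbb E_j\,{\rm Tr}(\Phi_t\cdots\Phi_1)$, where

$$\Phi_r(X)=\mathcal D\big(\Omega_m^{j_r}WXW^\dagger\Omega_m^{-j'_r}\big),\qquad j'_r=j_{r+s}.$$

Here $W$ is the Floquet operator of the block. Write $\Phi_r=\mathcal S_r\,\mathcal U$, where $\mathcal U$ is conjugation by $W_1$ and $\mathcal S_r$ multiplies each matrix element by a number of modulus at most one.

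Consider a window of $k=3m+1$ steps. Take $\|X_0\|=1$, and put $Y_r=\mathcal UX_{r-1}$, $X_r=\mathcal S_rY_r$ and $\kappa^2=1-\|X_k\|^2$. Let $\mathcal T_n$ be the orthogonal projection onto operators that act as the identity on sites $1,\dots,n$. It commutes with $\mathcal U$, and $\mathcal T_0=1$. Define $\eta_1=\kappa$ and $\eta_{n+1}=8\eta_n/\sqrt{\gamma_n}$. We prove by induction on $n\leq m$ that

$$\mathcal E_n(Y_r)^{1/2}\leq\eta_n,\qquad\|(1-\mathcal T_{n-1})Y_r\|\leq\eta_n\qquad(n\leq r\leq k-2n+2). \tag{S5}$$

For $n=1$ this follows from $\mathcal E_1(Y_r)=\|Y_r\|^2-\|X_r\|^2\leq\kappa^2$.

Assume (S5), and let $n+1\leq r\leq k-2n+1$. Apply (S4) to each $q\times q$ submatrix of $Y_r$ obtained by fixing the row and column labels at the other sites, with $D,D'$ the phases that act on it at step $r$. Sum over submatrices. The first term gives $\mathcal E_n(X_{r-1})\leq\mathcal E_n(Y_{r-1})\leq\eta_n^2$, and the second is at most $\eta_n^2$. The third is $\mathcal E_n(\mathcal U\tilde X_r)$, where $\tilde X_r$ is the operator just before $\mathcal D$ acts. Since $\|\tilde X_r-X_r\|\leq\kappa$, it is at most $(\eta_n+\kappa)^2\leq4\eta_n^2$. Therefore

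$$\|(1-\mathcal T_n)Y_r\|\leq\big(\eta_n^2+6\eta_n^2/\gamma_n\big)^{1/2}\leq\eta_{n+1}/3. \tag{S6}$$

Now let $n+1\leq r\leq k-2n$ and $Y'=\mathcal T_nY_r$. Using (S6) at times $r$ and $r+1$, we find

$$\|(1-\mathcal T_n)\mathcal S_rY'\|\leq2\eta_{n+1}/3. \tag{S7}$$

Suppose $n<m$. The operator $\mathcal S_rY'$ is diagonal on sites $1,\dots,n$ and has the same norm as $Y'$. Its entries depend on the orbitals of those sites only through $e^{i(\varphi_{ab}-\varphi_{ab'})}$, where $a$ is the orbital at $n$ and $b,b'$ are the labels at $n+1$. The projection $\mathcal T_n$ averages this factor over $a$. The left side of (S7) is therefore exactly $\mathcal E_{n+1}(Y')^{1/2}$. Together with (S6), this proves (S5) for $n+1$.

Next take $n=m$ and $r=m+1$. There are two cases of interest.

1. Suppose $j=j'$ throughout the window and $X_0$ is traceless. Then $Y'=0$, because the maps preserve the trace.
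2. Suppose $j_{m+1}\neq j'_{m+1}$. Then $Y'$ is scalar, and $\mathcal S_rY'$ is traceless with the same norm. By (S7), $\|Y'\|\leq2\eta_{m+1}/3$.

In both cases (S6) gives $\|Y_{m+1}\|\leq\eta_{m+1}$. Thus $1-\kappa^2\leq64^m\kappa^2/\Gamma$, and so $\kappa^2\geq\Gamma/65^m$. The window contracts the norm by a factor at most $1-h$, with $h=\Gamma/(2\cdot65^m)$.

There are $J=\lfloor t/k\rfloor$ disjoint windows. If $s=0$, or if the right noise is absent, every $\Phi_r$ fixes the identity and preserves the traceless subspace. Case 1 bounds the deviation from one by $q^{2m}(1-h)^J$.

If $s\neq0$, let $r_i$ be the $(m+1)$th time in window $i$. Each pair $\{r_i,r_i+s\}\subset\mathbb Z_t$ meets at most two of the others, so at least $J/3$ pairs can be chosen disjoint. For these pairs the events $j_{r_i}\neq j_{r_i+s}$ are independent, each with a fixed probability $p>0$. Case 2 gives $|w(s)|\leq q^{2m}(1-ph)^{J/3}$. Both estimates imply the stated bound for large enough $A$. ∎

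## IV. Probability of slow relaxation

**Lemma 2.** *For $q\geq2$, ${\rm Prob}(\gamma_1<\delta)=O(\delta^{q-1})$. For $q\geq3$ and $0<\beta<\beta_*$, there is a constant $B$ with $\langle\Gamma^{-\beta}\rangle\leq B^m$.*

*Proof.* Condition on all bond phases, fix $n$, and drop the index on $U$, $g$ and $\mathcal E$. Take $\delta<1$.

*Reduction to projectors.* The form $\mathcal E$ is a sum of squared commutator norms. For $n\geq2$,

$$\mathcal E(y)=\frac1{2q^2}\sum_{a,a'}\big\|[{\rm diag}_b(e^{i(\varphi_{ab}-\varphi_{a'b})}),\,y]\big\|^2,$$

and for $n=1$ it is a multiple of $\sum_b\|[\,|b\rangle\langle b|,y]\|^2$.

If $\gamma_n<\delta$, some traceless $y$ of unit norm satisfies $\mathcal E(y)+\mathcal E(U^\dagger yU)<\delta$. By splitting $y$ into Hermitian and anti-Hermitian parts, we may take it Hermitian. It then has two consecutive eigenvalues at least $q^{-3/2}$ apart. Let $\Pi$ be its spectral projector above this gap. In the eigenbasis of $y$ one sees that $\|[X,\Pi]\|\leq q^{3/2}\|[X,y]\|$ for every $X$. Hence there is a projector $\Pi\neq0,\mathbb 1$ with

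$$\mathcal E(\Pi)\leq q^3\delta,\qquad\mathcal E(U^\dagger\Pi U)\leq q^3\delta. \tag{S8}$$

For a fixed projector $\Pi_1$ of rank $1\leq k\leq q-1$, the projector $U^\dagger\Pi_1U$ is uniform on a Grassmannian of real dimension $2k(q-k)\geq2(q-1)$. It lies in any given ball of radius $O(\sqrt u)$ with probability $O(u^{q-1})$. For $n=1$, both projectors in (S8) are within $O(\sqrt\delta)$ of the finite set of diagonal projectors. This proves the first assertion.

*Covering estimate.* Let $n\geq2$ and $q\geq3$. Let $g_1\leq g_2$ be the two smallest of the $g_{bb'}$ with $b<b'$. Put $v=\min(1,\delta/g_1)$ and $u=\min(1,\delta/g_2)$, so that $u\leq v$. We claim that

$${\rm Prob}(\gamma_n<\delta\mid\varphi)\leq Cv^2u^{q-3}. \tag{S9}$$

Only small $u$ needs an argument. A projector with $\mathcal E(\Pi)\leq q^3\delta$ has off-diagonal entries $O(\sqrt u)$, except for one conjugate pair of size $O(\sqrt v)$. Discard the former entries and round the eigenvalues to zero or one. This moves $\Pi$ by $O(\sqrt u)$ to a projector consisting of one $2\times2$ block and $q-2$ diagonal entries.

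Such projectors form finitely many points and two-spheres. The bound on the remaining off-diagonal entry restricts each sphere to caps of area $O(v)$. The allowed projectors are therefore covered by $O(v/u)$ balls of radius $O(\sqrt u)$. A union bound over the balls containing $\Pi$ and $U^\dagger\Pi U$ gives $C(v/u)^2u^{q-1}$, which is (S9).

*An additional estimate for $q=3$.* Here we use the third term of (S4) to show that

$${\rm Prob}(\gamma_n<\delta\mid\varphi)\leq Cu^{1/12}. \tag{S10}$$

Label the orbitals so that $g_{12}=g_1$. Then $\mathcal E(y)\geq g_2\|[\,|3\rangle\langle3|,y]\|^2$. Fix $D,D'$ and multiply them by phases so that $D_{33}=D'_{33}=1$. Define

$$|\psi\rangle=U|3\rangle,\qquad|\chi\rangle=D^\dagger U^\dagger|3\rangle,\qquad|\chi'\rangle=D'^\dagger U^\dagger|3\rangle.$$

For $0<\varrho<1$, consider the conditions

$$|U_{33}|\geq\varrho,\qquad\big|\det(|3\rangle,|\psi\rangle,|\chi'\rangle)\big|\geq\varrho,\qquad|\langle\psi|\chi-\chi'\rangle|\geq\varrho\|D-D'\|. \tag{S11}$$

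They fail with probability $O(\sqrt\varrho)$, uniformly in $D,D'$. To see this, multiply the first row of $U$ by a uniform phase $e^{i\theta}$. The determinant, and also $\langle\psi|\chi-\chi'\rangle/\|D-D'\|$ if $D\neq D'$, takes the form $c_1e^{\pm i\theta}+c_2$ with $\max_i|c_i|\geq\frac12\min_{a,b}|U_{ab}|^2$. This minimum exceeds $\sqrt\varrho$ except with probability $O(\sqrt\varrho)$. When it does, only a fraction $O(\sqrt\varrho)$ of the phases $\theta$ give a modulus below $\varrho$.

Assume (S11), and write the left side of (S4) as $g_2\eta^2$. Its three terms imply, for some scalars $\alpha,\alpha_1,\alpha_2$ and with errors $O(\eta)$,

$$y|3\rangle\simeq\alpha|3\rangle,\quad\langle3|y\simeq\alpha\langle3|,\quad y|\psi\rangle\simeq\alpha_1|\psi\rangle,\quad\langle\psi|y\simeq\alpha_1\langle\psi|,\quad y|\chi'\rangle\simeq\alpha_2|\chi\rangle.$$

We have $\langle3|\psi\rangle=U_{33}$ and $\langle3|\chi\rangle=\langle3|\chi'\rangle=\overline{U_{33}}$. Applying $\langle3|$ thus shows that $\alpha_1$ and $\alpha_2$ equal $\alpha+O(\eta/\varrho)$. With $y_0=y-\alpha\mathbb 1$, the vectors

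$$y_0|3\rangle,\qquad y_0|\psi\rangle,\qquad\langle\psi|y_0,\qquad y_0|\chi'\rangle-\alpha|\chi-\chi'\rangle$$

are all $O(\eta/\varrho)$. Applying $\langle\psi|$ to the last one gives $|\alpha|\,\|D-D'\|=O(\eta/\varrho^2)$, and hence $y_0|\chi'\rangle=O(\eta/\varrho^2)$. The determinant condition now yields $\|y_0\|=O(\eta/\varrho^3)$. After a union bound over $D,D'$, we have $\gamma_n\geq cg_2\varrho^6$ except with probability $O(\sqrt\varrho)$. This is (S10).

*Average over the bond.* Equations (S9) and (S10) bound the conditional probability by a constant times

$$(vu)^{(q-1)/2}\quad(q\geq5),\qquad v^{3/2}u\quad(q=4),\qquad vu^{1/24}\quad(q=3).$$

In each case the two exponents sum to $\beta_*$, and neither exceeds $(q-1)/2$. Decrease them slightly to $\beta_1,\beta_2$, keeping $\beta_1+\beta_2>\beta$. Integrating the tail bound gives

$$\mathbb E[\gamma_n^{-\beta}\mid\varphi]\leq Cg_1^{-\beta_1}g_2^{-\beta_2}. \tag{S12}$$

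The right side has finite mean. The phases of one bond have bounded density modulo $2\pi$, so it suffices to check this for uniform phases. The vectors $(\varphi_{ab}-\varphi_{ab'})_a$ belonging to any two distinct pairs $\{b,b'\}$ are then independent and uniform. Also, $g_{bb'}<\delta$ forces the $q$ components of such a vector to agree within $O(\sqrt\delta)$, which has probability $O(\delta^{(q-1)/2})$. Summing over the choices of the two pairs proves finiteness.

Finally, the $\gamma_n$ are independent given the phases, and the bounds (S12) for different $n$ involve different bonds. Multiplying them proves the lemma. ∎

## V. Thouless time in one dimension

Fix $\beta$ with $q-2<\beta<\beta_*$. Lemmas 1 and 2, with $e^{-x}\leq Cx^{-\beta}$, give a constant $A_1$ such that for all $m$ and $t$

$$\langle|w(s)-\delta_{s,0}|\rangle\leq A_1^mt^{-\beta},\qquad|\Lambda_m-1|\leq A_1^mt^{1-\beta}. \tag{S13}$$

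It follows that $|\Lambda_m^M-1|<1/5$ for all $t\geq(10MA_1^m)^{1/(\beta-1)}$. Since $\beta$ may be arbitrarily close to $\beta_*$, the upper bounds in (5) and (6) follow.

For the lower bound let $m=o(\ln t)$, and put

$$H=t^{-1/2}\sum_sF(\zeta,\mathsf S^s\zeta').$$

Then $\mathbb E_{\zeta,\zeta'}|H|^2=\sum_sw(s)$, and $\Lambda_m=\langle|H|^2\rangle$ with the noise included in the average. Let $H_S$ be the part of $H$ whose frozen set is exactly $S$, and let $H^X=\sum_{S\supseteq X}H_S$. The phase rotations used for (3) show that the $H_S$ are orthogonal. Bonferroni's inequality gives

$$\Lambda_m\geq\langle|H_\emptyset|^2\rangle+\sum_n\langle|H^{\{n\}}|^2\rangle-\sum_{n<n'}\langle|H^{\{n,n'\}}|^2\rangle. \tag{S14}$$

*Frozen terms.* If $n$ is frozen in orbital $a$, then $F$ is the product of $[U_n]_{aa}^t$, a trace driven by $\zeta$, and a trace driven by $\zeta'$. The last factor is invariant under shifts of $\zeta'$, so all $t$ terms in $H$ coincide. Hence

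$$\langle|H^{\{n\}}|^2\rangle=tz\,\omega_{n-1}\omega_{m-n}.$$

Here $\omega_k$ is the mean squared trace for $k$ sites with noise at one end, and $\omega_0=1$. By the last assertion of Lemma 1, Lemma 2 and reflection symmetry, $\omega_k=1+o(1)$ uniformly for $k\leq m$. Each term with two frozen sites is at most $tz^2q^{2m}$. The two sums in (S14) together therefore equal $(1+o(1))\,mtz$.

*Unfrozen term.* Let $\mathcal G$ be the event that $\Gamma\geq A^m(\ln^2t)/t$ and that $|[U_n]_{aa}|^2\leq1-(\ln^2t)/t$ for all $n,a$. By Lemma 2 and Markov's inequality, its complement has probability at most $t^{-\beta+o(1)}$. On $\mathcal G$, Lemma 1 and inclusion–exclusion give

$$\Big|\sum_sw(s)-1\Big|\leq tA^me^{-\ln^2t},\qquad|H-H_\emptyset|\leq\sum_{X\neq\emptyset}|H^X|\leq t^{1/2}(2q)^me^{-\frac12\ln^2t}.$$

Both errors fall faster than any power of $t$. Thus

$$\langle|H_\emptyset|^2\rangle\geq\langle1_{\mathcal G}|H_\emptyset|^2\rangle\geq1-t^{-\beta+o(1)}=1-o(tz).$$

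Inserting this in (S14) proves the lower bound in (5).

Now let $m=o(\ln L)$ and take $t=\lceil L^{1/(q-2)}\rceil$. Since $mM\geq(L-1)/2$,

$$K(t)/t\geq1+M(\Lambda_m-1)\geq1+q!/2-o(1).$$

This proves the lower bound in (6), and completes the proof of Theorem 2. ∎

The constant $q!$ in (5) cannot be increased in general. For $m=1$, $\varepsilon=\infty$ and $s\neq0$, the noise forces the forward and backward histories to coincide and to be invariant under $\mathsf S^s$. If $t$ is prime they are then frozen, so $\langle w(s)\rangle=z$. By (S13), $\Lambda_1-1=(1+o(1))\,q!\,t^{2-q}$ along the primes.

## VI. Thouless time in higher dimensions

Each block is now a single site, with $2d$ noise sequences. If all its shifts agree, its weight is

$$\lambda(t)=\langle{\rm Tr}\,\Phi^t\rangle,\qquad\Phi=\mathcal D\,\mathcal U,\qquad\mathcal D=(1-p)+p\,\mathcal P.$$

Here $\mathcal U$ is conjugation by $U$, $\mathcal P$ projects onto diagonal matrices, and $p=1-e^{-2d\varepsilon}$. For any other shifts, the Cauchy–Schwarz inequality bounds the modulus of the weight by $\lambda(t)$.

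The $t$ constant shift configurations contribute $t\lambda^{n_q}$. For the others, keep only the bond weights on a spanning tree of the large sites. Their total modulus is at most $t\lambda^{n_q}[(1+te^{-\varepsilon t})^{L^d}-1]$, which proves (7). Lemma 1 and the first assertion of Lemma 2, with $m=1$ and noise of variance $2d\varepsilon$ at one end, give $|\lambda(t)-1|\leq Ct^{1-q}$.

It remains to prove the lower bound for even $t$. Let $|\mu_1|\geq|\mu_2|\geq\cdots$ order the eigenvalues of $\Phi$ on traceless matrices. Since $\Phi$ preserves Hermiticity, either $\mu_1$ is real or $|\mu_1|=|\mu_2|$. In both cases, for even $t$,

$${\rm Tr}\,\Phi^t\geq1+|\mu_1|^t-q^2|\mu_2|^t. \tag{S15}$$

*Two slow modes are rare.* Let $1=\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of the doubly stochastic matrix $P_{ab}=|U_{ab}|^2$, with $\sigma_3=0$ if $q=2$. The map $\mathcal P\,\mathcal U\,\mathcal P$ acts as $P$ on diagonal matrices. The map $\mathcal D\,\mathcal U\,\mathcal D$ differs from $p^2\mathcal P\,\mathcal U\,\mathcal P$ by at most $1-p^2$ in norm. Weyl's inequality bounds the product of the two largest eigenvalue moduli by that of the two largest singular values. Applied to $\Phi^2$ on traceless matrices, it gives

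$$|\mu_2|^4\leq|\mu_1\mu_2|^2\leq1-p^2(1-\sigma_3). \tag{S16}$$

Suppose $q\geq3$ and $\sigma_3>1-\delta$, with $\delta<1$. Join row $a$ to column $b$ whenever $P_{ab}>8q^3\delta$. We claim that at least three components of this bipartite graph contain a column.

Otherwise there is a real unit vector $x$, in the span of the top three right singular vectors, that vanishes on one column of each such component. With $y=Px/\|Px\|$,

$$\sum_{a,b}P_{ab}(y_a-x_b)^2=2-2\|Px\|<2\delta.$$

Along every edge we then have $|y_a-x_b|<1/(2q^{3/2})$. Paths have length less than $2q$, so $|x_b|<q^{-1/2}$ for all $b$. This contradicts $\|x\|=1$.

Group the components into three classes, each containing a column. Let $\Pi_i$ and $\Pi'_i$ project onto the columns and rows of class $i$. Then $\|U\Pi_iU^\dagger-\Pi'_i\|^2=O(\delta)$. For each of the finitely many choices of the $\Pi_i$, with ranks $k_i\geq1$, the triple $(U\Pi_iU^\dagger)$ is uniform on a flag manifold of real dimension $2(k_1k_2+k_1k_3+k_2k_3)\geq2(2q-3)$. Hence ${\rm Prob}(\sigma_3>1-\delta)=O(\delta^{2q-3})$.

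By (S16), $\langle|\mu_2|^t\rangle=O(t^{3-2q})$ for $q\geq3$, and it is exponentially small for $q=2$. In both cases it is $o(t^{1-q})$.

*One slow mode.* Let $U_0$ be the direct sum of $1$ and the unitary Fourier matrix of size $q-1$. At $U_0$ we have $\sigma_3=0$, and $\Phi$ fixes $|1\rangle\langle1|-\mathbb 1/q$. By (S16), the eigenvalue $\mu_1=1$ is simple and separated in modulus from the rest.

Near $U_0$, the eigenvalue $\mu_1(U)$ is therefore real and smooth. It is at most one, and it equals one on the submanifold $U(1)\times U(q-1)$. Its gradient vanishes on that submanifold, so $\mu_1\geq1-Cr^2$ at distance $r$ from it. The submanifold has real codimension $2(q-1)$. Thus the part of this neighbourhood with $r\leq t^{-1/2}$ has Haar measure at least $ct^{1-q}$, and $\langle|\mu_1|^t\rangle\geq c't^{1-q}$ for large $t$.

Averaging (S15) now gives $\lambda(t)-1\geq c''t^{1-q}$ for large even $t$. At an even time close to a sufficiently small multiple of $L^{d/(q-1)}$, Eq. (7) gives $K(t)/t>6/5$ for large $L$. At all times beyond a sufficiently large multiple, it gives $|K(t)/t-1|<1/5$. This proves Theorem 3. ∎
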